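\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\se}{\operatorname{se}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\cE}{\mathcal E}

\begin{document}

\begin{center}
{\large\bf TOTAL-EFFECT TEST IS NOT SUPERFLUOUS UNDER MEDIAN\\[2pt]
REGRESSION: SHARP ASYMPTOTIC BOUNDS FOR SYMMETRIC ERRORS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract}. With least squares and $F$-tests, the total-effect test never overturns a finding of complementary mediation. Simulations have shown that it can do so with least absolute deviation (LAD) regression. How often, and for which error laws, has been unknown. We consider the linear mediation model with independent symmetric errors, regular densities and consistent standard errors. Let $\Lambda_\alpha$ be the large-sample limit of the worst-case probability that a correct finding is overturned, all tests having level $\alpha$. This study 1) gives an exact formula for $\Lambda_\alpha$; 2) proves that uniform errors minimize it among unimodal errors, so that it then decays no faster than $\{\log(1/\alpha)\}^{-1/2}$; 3) proves that Laplace errors maximize it among log-concave errors, the maximum being about $0.058$ at every level $\alpha\le0.05$; 4) shows that $\Lambda_\alpha\to1$ as $\alpha\to0$ exactly when the errors violate Busemann's triangle inequality; and 5) constructs normal mixtures for which every level-$\alpha$ total-effect test that ignores the mediator overturns the LAD finding with limiting probability at least $1-\alpha-\delta$, for any given $\delta>0$. For errors with everywhere positive densities, we also show that asymptotically linear tests can make the total-effect test superfluous only if they have the scores of least squares.

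\medskip
\noindent{\it Key words and phrases:} Complementary mediation; log-concavity; median regression; total-effect test.
\end{quotation}

\section{Introduction}

The causal steps of Baron and Kenny (1986) accept that $X$ affects $Y$ through a mediator $M$ only if the total effect of $X$ on $Y$ is significant. Han, Zhang, Zhao and Deng (2023) classified the consequences of this requirement for three types of mediation and three testing frameworks. They labelled each of the nine cells ``superfluous'' or ``erroneous''. The label depends on the framework only for \emph{complementary} mediation, in which the indirect and direct effects are significant and have the same sign. There the test is superfluous under least squares estimation (LSE), and erroneous under LAD estimation with $Z$-tests.

The first of these verdicts rests on theorems and the second on simulation. This leaves open how far either can be strengthened. The LAD failures might be a small-sample effect, so that the asymptotic superfluousness theorem of Han et al.\ (2023, Theorem 1) would extend to LAD. They might also persist, and then one would like to know how frequent they can be.

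This study has three tasks. 1) Show that the superfluousness theorem extends to no asymptotically linear framework with scores other than those of least squares, assuming everywhere positive error densities. 2) For LAD and symmetric errors, find the sharp lower bound on the limiting worst-case failure probability over unimodal errors, and the sharp upper bound over log-concave errors. 3) Construct errors that are not log-concave and for which failure is the typical outcome, whichever valid test of the total effect is applied to $(X,Y)$.

\section{Debate on Total-Effect Test beyond Least Squares}

We work with the model
\begin{equation}\label{eq:model}
M=i_M+aX+\eps_M,\qquad Y=i_Y+bM+dX+\eps_Y .
\end{equation}
The indirect effect is $ab$ and the direct effect is $d$. Eliminating $M$ gives
\begin{equation}\label{eq:total}
Y=i_Y^*+cX+(b\eps_M+\eps_Y),\qquad c=ab+d,
\end{equation}
and the total-effect test is the test of $c=0$ in \eqref{eq:total}. The earlier work on which we build falls into three groups.

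\textit{1) Least squares.} Zhao, Lynch and Chen (2010) introduced the typology of complementary, competitive and indirect-only mediation. Jiang, Zhao, Zhu, Liu and Deng (2021) proved that, with $F$-tests, complementary mediation forces a significant total effect. They and Han et al.\ (2023) gave asymptotic versions for the Sobel test. Both papers studied LAD by simulation. The power anomalies of Kenny and Judd (2014) also concern least squares, so they do not produce the failure studied here.

\textit{2) Robust regression.} Yuan and MacKinnon (2014) recommended median regression for mediation analysis with non-normal errors, and Alfons, Ate\c{s} and Groenen (2022) implemented it along with other robust methods. The closest theoretical work is that of Wang and Yu (2023). They proved that the LAD product and difference estimators of the indirect effect are not asymptotically equivalent, and compared their efficiency. The extra noise term in our Lemma \ref{lem:limit} is a form of their nonequivalence. Our question is its worst-case effect on the joint outcome of the four tests.

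\textit{3) Convex geometry.} Ball (1988), extending Busemann (1949), proved a result which implies the following. If $(U,V)$ has a symmetric log-concave density, then the densities of $U$, $V$ and $U+V$ satisfy
\begin{equation}\label{eq:busemann}
\frac1{f_{U+V}(0)}\le\frac1{f_U(0)}+\frac1{f_V(0)} .
\end{equation}
This form appears in Ball, Nayar and Tkocz (2015, proof of Proposition 1). The standard error of a LAD slope is proportional to the reciprocal of the error density at zero. Hence \eqref{eq:busemann} is a triangle inequality for standard errors, and it turns out to govern the total-effect test.

Section 3 reduces the problem to a curve in three dimensions. Sections 4 and 5 give the sharp bounds. Section 6 goes beyond log-concave errors, and Section 7 works out two families. All proofs are in the Supplementary Material.

\section{A Geometric Perspective on the LAD-$Z$ Framework}

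\subsection{Estimating and Testing the Four Effects}

We observe $n$ independent copies of $(X,M,Y)$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\bPhi=1-\Phi$. For $\alpha\in(0,1)$, define $z$ by $\bPhi(z)=\alpha/2$.

\begin{condition}\label{c:model}
The variables $X,\eps_M,\eps_Y$ are independent, and $X$ is normalized so that $EX=0$ and $EX^2=1$. The errors $\eps_M$ and $\eps_Y$ have bounded densities $f$ and $g$, symmetric about zero. These densities are continuous almost everywhere, and are continuous and positive at zero. Also $\sigma_M^2=E\eps_M^2<\infty$.
\end{condition}

The error in \eqref{eq:total} has density $h_b(t)=E\,g(t-b\eps_M)$. Put
\[
s_M=\frac1{2f(0)},\qquad s_Y=\frac1{2g(0)},\qquad s(b)=\frac1{2h_b(0)} .
\]
Let $\check a,\check b,\check d,\check c$ be LAD estimates from the three regressions, and let $T_\beta=\check\beta/\se(\check\beta)$. In a regression with design matrix $\mathcal D$, the $j$th standard error is $\hat s\,[(\mathcal D^T\mathcal D)^{-1}]_{jj}^{1/2}$, where $\hat s$ estimates $s_M$, $s_Y$ or $s(b)$, as appropriate.

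\begin{condition}\label{c:se}
Along every parameter sequence with $a_n,d_n\ge0$ and $b_n>0$, the ratio of each $\hat s$ to its target tends to $1$ in probability.
\end{condition}

We check in Section S1.1 that the usual estimator (Siddiqui, 1960) satisfies Condition \ref{c:se}. It is
\begin{equation}\label{eq:sparsity}
\hat s=\frac{\hat Q(1/2+\delta_n)-\hat Q(1/2-\delta_n)}{4\delta_n},\qquad \delta_n\to0,\quad\sqrt n\,\delta_n\to\infty,
\end{equation}
where $\hat Q$ is the empirical quantile function of the residuals.

\subsection{Criterion for Erroneous Rejection}

Suppose that mediation is truly complementary, that is, $abd>0$. After changing the signs of $M$ and $Y$ if needed, we have $a,b,d>0$. The total-effect test \emph{erroneously rejects} this mediation on the event
\[
\cE_n=\{T_a>z,\ T_b>z,\ T_d>z,\ |T_c|\le z\}.
\]
On $\cE_n$ all three paths are significant with their true signs, and yet the causal steps report no mediation. We do not count it as an error to block a finding with wrong signs. Our object of study is
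\begin{equation}\label{eq:Lambda}
\Lambda_\alpha(f,g)=\lim_{n\to\infty}\ \sup_{a,b,d>0}P_{a,b,d}(\cE_n).
\end{equation}
The supremum matters, because at fixed positive parameters all four tests eventually reject. With LSE and $F$-tests, the corresponding probability is zero for every $n\ge4$.

\subsection{Reducing the Error Laws to a Curve}

For $b>0$ define
\begin{equation}\label{eq:curve}
\rho(b)=P(b|\eps_M|>|\eps_Y|),\qquad u(b)=\frac{b\,s_M}{s(b)},\qquad w(b)=\frac{s_Y}{s(b)} .
\end{equation}
Inequality \eqref{eq:busemann} for $U=b\eps_M$ and $V=\eps_Y$ says exactly that $u(b)+w(b)\ge1$. Let $Z_1,Z_2,W$ be independent standard normal variables, and put
\[
Z_3=\rho Z_1+(1-\rho)Z_2+\tau W,\qquad \tau=\{2\rho(1-\rho)\}^{1/2},
\]
\begin{equation}\label{eq:ADC}
(A,D,C)=(x+Z_1,\ y+Z_2,\ ux+wy+Z_3).
\end{equation}
Note that $Z_3$ is also standard normal.

\begin{lemma}\label{lem:limit}
Assume Conditions \ref{c:model} and \ref{c:se}.

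(i) The functions $\rho,u,w$ are continuous and positive on $(0,\infty)$, with $\rho<1$. The triple $(\rho,u,w)$ tends to $(0,0,1)$ as $b\to0$ and to $(1,1,0)$ as $b\to\infty$. We extend it to $[0,\infty]$ by these values.

(ii) Let $a_n,d_n\ge0$, $b_n>0$ and $b_n\to b\in[0,\infty]$. Put $c_n=a_nb_n+d_n$ and $\tilde c=\check d+a_n\check b$. Then $\sqrt n(\check b-b_n)=O_p(1)$ and, with $\rho=\rho(b)$,
\[
\sqrt n\left(\frac{\check a-a_n}{s_M},\ \frac{\tilde c-c_n}{s_Y},\ \frac{\check c-c_n}{s(b_n)}\right)\Rightarrow(Z_1,Z_2,Z_3).
\]
The standard errors of $\check a,\check b,\check d,\check c$ are $n^{-1/2}\{1+o_p(1)\}$ times
\[
s_M,\qquad s_Y/\sigma_M,\qquad s_Y(1+a_n^2/\sigma_M^2)^{1/2},\qquad s(b_n).
\]

(iii) If moreover $0<b<\infty$, $\sqrt n\,a_n/s_M\to x<\infty$ and $\sqrt n\,d_n/s_Y\to y<\infty$, then $T_b\to\infty$ in probability and $(T_a,T_d,T_c)\Rightarrow(A,D,C)$.
\end{lemma}

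Define
\[
\Pi(\rho,u,w;x,y)=P(A>z,\ D>z,\ |C|\le z),\qquad
\Pi^*(\rho,u,w)=\sup_{x,y>0}\Pi(\rho,u,w;x,y).
\]

\begin{theorem}\label{thm:formula}
Under Conditions \ref{c:model} and \ref{c:se}, the limit \eqref{eq:Lambda} exists for every $\alpha\in(0,1)$, and
\[
\Lambda_\alpha(f,g)=\sup_{b>0}\Pi^*\big(\rho(b),u(b),w(b)\big)\in(0,1-\alpha].
\]
\end{theorem}

Thus the errors enter only through the curve \eqref{eq:curve}, and their scales are irrelevant. We write $\Lambda_\alpha^{\rm unif}$, $\Lambda_\alpha^{\rm norm}$ and $\Lambda_\alpha^{\rm Lap}$ when both errors are uniform, both normal, or both Laplace. The two causes of failure can be read from the identity
\begin{equation}\label{eq:decomp}
C=\rho A+(1-\rho)D+\Delta+\tau W,\qquad \Delta=(u-\rho)x+(w-1+\rho)y .
\end{equation}
The average $\rho A+(1-\rho)D$ exceeds $z$ whenever $A$ and $D$ do. It can be pulled below $z$ by the noise $\tau W$, which is always present, or by a negative drift $\Delta$. The next two lemmas allow us to compare error laws.

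\begin{lemma}\label{lem:mono}
For fixed $\rho$, the function $\Pi^*(\rho,u,w)$ is nonincreasing in $u>0$ and in $w>0$.
\end{lemma}

\begin{lemma}\label{lem:geom}
Assume Condition \ref{c:model}, and let $b>0$.

(i) If $f$ and $g$ are unimodal, then $u\le\min\{1,2\rho\}$ and $w\le\min\{1,2(1-\rho)\}$. Both are equalities when $f$ and $g$ are uniform.

(ii) If $f$ and $g$ are log-concave, then $u\ge\rho$ and $w\ge1-\rho$. Both are equalities if and only if $f$ and $g$ are Laplace.
\end{lemma}

Adding the two inequalities in (ii) recovers \eqref{eq:busemann} for independent variables. We need them separately.

\subsection{Superfluousness Requires the Scores of Least Squares}

The noise in \eqref{eq:decomp} is not special to LAD. Fix $b>0$ and $a_0,d_0\ge0$, and let $a=a_0/\sqrt n$ and $d=d_0/\sqrt n$. Consider any statistics such that $T_b\to\infty$ in probability and
\begin{equation}\label{eq:linear}
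\begin{pmatrix}T_a\\T_d\\T_c\end{pmatrix}
=\mu+\frac1{\sqrt n}\sum_{i=1}^nX_i
\begin{pmatrix}\psi_1(\eps_{Mi})\\ \psi_2(\eps_{Yi})\\ \psi_3(b\eps_{Mi}+\eps_{Yi})\end{pmatrix}+o_p(1).
\end{equation}
Here $\mu\in\mathbb R^3$ is constant, and each of the three scores has mean zero and variance one. This is the usual expansion for regular M-estimators and rank estimators. Least squares has affine scores.

\begin{theorem}\label{thm:onlyLS}
Let $X,\eps_M,\eps_Y$ be independent, with $EX=0$, $EX^2=1$ and everywhere positive error densities. In the setting of \eqref{eq:linear}, suppose that some $\psi_j$ is not almost everywhere equal to an affine function. Then $\lim_nP(\cE_n)>0$ for every $\alpha\in(0,1)$.
\end{theorem}

The Sobel statistic equals $T_a+o_p(1)$ here, so the conclusion also holds when it is used to test $ab$. The choice $a_0=d_0=0$ is a fixed parameter. Hence even the pointwise convergence in Han et al.\ (2023, Theorem 1) fails for these frameworks.

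\section{Among Unimodal Errors, Total-Effect Test Errs Least for the Uniform Law}

Define
\[
K=\phi(0)\max_{t>0}\ t\{\phi(t)-t\bPhi(t)\}\approx0.0404 .
\]

\begin{theorem}\label{thm:lower}
Assume Conditions \ref{c:model} and \ref{c:se}. If $f$ and $g$ are unimodal, then
\[
\Lambda_\alpha(f,g)\ge\Lambda_\alpha^{\rm unif}\qquad\text{for every }\alpha\in(0,1).
\]
As $\alpha\to0$,
\[
\Lambda_\alpha^{\rm unif}\sim\frac Kz,\qquad \Lambda_\alpha^{\rm norm}\sim\frac{4K}{\pi z}.
\]
\end{theorem}

Since $z\sim\{2\log(1/\alpha)\}^{1/2}$, the worst-case error eventually exceeds every positive power of $\alpha$. A stricter level therefore does little to remove it, even for normal errors.

\section{Among Log-Concave Errors, Total-Effect Test Errs Most for the Laplace Law}

Define
\[
\lambda_*=\max_{m\in\mathbb R}\int_0^\infty\phi(t-m)\{2\Phi(t)-1\}\bPhi(t)\,dt .
\]
Numerical quadrature gives $\lambda_*\approx0.058$, attained near $m=0.91$. No proof uses the numerical values of $K$ or $\lambda_*$.

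\begin{theorem}\label{thm:upper}
Assume Conditions \ref{c:model} and \ref{c:se}. If $f$ and $g$ are log-concave, then for every $\alpha\in(0,1)$,
\[
\Lambda_\alpha(f,g)\le\Lambda_\alpha^{\rm Lap}
\qquad\text{and}\qquad
\lambda_*-\bPhi(2\sqrt2\,z)\le\Lambda_\alpha^{\rm Lap}\le\lambda_* .
\]
\end{theorem}

For $\alpha\le0.05$, the two bounds on $\Lambda_\alpha^{\rm Lap}$ differ by less than $2\times10^{-8}$. So the worst log-concave case is the one in which LAD is maximum likelihood for the path regressions. In that case, lowering the level gives essentially no protection.

\section{Without Log-Concavity, Total-Effect Test Can Err Most of the Time}

Put $\kappa=\inf_{b>0}\{u(b)+w(b)\}$. Lemma \ref{lem:limit}(i) gives $\kappa\le1$. We have $\kappa<1$ exactly when \eqref{eq:busemann} fails for $(b\eps_M,\eps_Y)$ at some $b>0$.

\begin{theorem}\label{thm:dichotomy}
Assume Conditions \ref{c:model} and \ref{c:se}.

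(i) If $\kappa<1$, put $\zeta=(1-\kappa)/(1+\kappa)$. Then for every $\alpha\in(0,1)$,
\[
1-4\bPhi(\zeta z)\le\Lambda_\alpha(f,g)\le1-\bPhi(\zeta z).
\]
In particular, $\Lambda_\alpha(f,g)=1-\alpha^{\zeta^2+o(1)}$ as $\alpha\to0$.

(ii) If $\kappa=1$, then $\Lambda_\alpha(f,g)\le1/4$ for every $\alpha\in(0,1)$.

(iii) If $u(b)+w(b)>1$ for every $b>0$, then $\Lambda_\alpha(f,g)\to0$ as $\alpha\to0$. This covers every log-concave pair except a pair of Laplace densities.
\end{theorem}

One might hope to keep the LAD path tests and repair the procedure with a better test in regression \eqref{eq:total}. The following example shows that no such repair works for all errors.

\begin{theorem}\label{thm:any}
Fix $\alpha\in(0,1)$ and $\delta>0$. There are a mixture $f=g$ of two centered normal densities and a constant $r>0$ with the following property. Assume Conditions \ref{c:model} and \ref{c:se}. Take any sequence of possibly randomized tests, based on $(X_i,Y_i)_{i\le n}$, whose rejection probability at $(a,b,d)=(0,1,0)$ has limit superior at most $\alpha$. Then, at $b=1$ and $a=d=r/\sqrt n$,
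\[
\liminf_{n\to\infty}P(T_a>z,\ T_b>z,\ T_d>z,\ \text{and the test does not reject})\ge1-\alpha-\delta .
\]
In particular, the supremum of $\Lambda_\alpha(f,g)$ over the densities allowed by Condition \ref{c:model} is $1-\alpha$.
\end{theorem}

The theorem covers valid bootstrap and permutation tests of \eqref{eq:total}, and also tests that know the error law. In the construction, each error density has a narrow spike at zero, which makes the LAD path estimates very precise. Adding the two errors destroys almost all the information in the spikes.

\section{Illustrations}

\subsection{Exponential Power Errors}

Let $f(t)=g(t)\propto\exp(-|t|^p)$ with $p>0$. Then
\[
h_b(0)=\int f(t)g(bt)\,dt=g(0)(1+b^p)^{-1/p},\qquad u+w=\frac{1+b}{(1+b^p)^{1/p}} .
\]
Here \eqref{eq:busemann} is the triangle inequality for $\ell_p$. Theorems \ref{thm:upper} and \ref{thm:dichotomy} give
\[
\lim_{\alpha\to0}\Lambda_\alpha(f,f)=
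\begin{cases}0,&p>1,\\ \lambda_*,&p=1,\\ 1,&p<1.\end{cases}
\]
The jump occurs exactly where log-concavity is lost. For $p<1$ we have $\kappa=2^{1-1/p}$. For example, $p=1/3$ gives $\zeta=3/5$, and hence $\Lambda_{0.05}>1/2$.

\subsection{Contaminated Normal Errors}

Let both errors follow the model $(1-\eta)N(0,1)+\eta N(0,L^2)$ of Tukey (1960), with $0<\eta<1$. Fix $b$ and let $L\to\infty$. Then $f(0)\to(1-\eta)\phi(0)$ and $h_b(0)\to(1-\eta)^2\phi(0)(1+b^2)^{-1/2}$, so
\[
u+w\to\frac{(1-\eta)(1+b)}{(1+b^2)^{1/2}} .
\]
This limit is below $1$ at $b=\eta$. Thus for any contamination fraction, and every sufficiently large $L$, we have $\Lambda_\alpha\to1$ as $\alpha\to0$. This is a standard setting in which LAD is preferred to least squares.

\section{Conclusions and Discussions}

\subsection{Main Findings}

Table \ref{tab:main} replaces the label ``erroneous'' in cell A3 of Han et al.\ (2023, Table 4) by sharp bounds.

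\begin{table}[ht]
\centering
\caption{Worst-case probability of erroneously rejecting complementary mediation with LAD-$Z$ tests, under Conditions \ref{c:model} and \ref{c:se}.}\label{tab:main}
\medskip
\begin{tabular}{|l|l|l|c|}
\hline
Errors & Role & As $\alpha\to0$ & Theorem\\
\hline
Uniform & Best unimodal case & $\Lambda_\alpha\sim K/z$ & \ref{thm:lower}\\
Normal & Classical model & $\Lambda_\alpha\sim4K/(\pi z)$ & \ref{thm:lower}\\
Laplace & Worst log-concave case & $\Lambda_\alpha\to\lambda_*$ & \ref{thm:upper}\\
$\kappa<1$ & Triangle inequality fails & $\Lambda_\alpha=1-\alpha^{\zeta^2+o(1)}$ & \ref{thm:dichotomy}\\
\hline
\end{tabular}
\end{table}

\subsection{Implications}

The results support dropping the total-effect requirement when LAD is used. An analyst who wants a compatible test of $c$ can use the mediator and estimate $c$ by $\check a\check b+\check d$, as Alfons et al.\ (2022) do for their robust estimator. Suppose that all standard errors come from one positive definite covariance estimate by the delta method. Then $\se(\check a\check b+\check d)\le\se(\check a\check b)+\se(\check d)$. A significant Sobel statistic and a significant direct effect of the same sign then force a significant total effect. Theorem \ref{thm:any} shows that no valid test based on $(X,Y)$ alone offers such a guarantee for all error laws.

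\subsection{Future Research}

Our bounds let $n\to\infty$ first, with the error laws and the level fixed. They do not say how large $n$ must be for a given law. Finite-sample bounds remain open, as do sharp bounds for asymmetric or heteroscedastic errors. We also do not know the extremal error laws for robust scores other than the sign.

\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Technical Proofs}

\subsection{Proof of Lemma \ref{lem:limit}}

We use the standard argument of Pollard (1991) and Knight (1998). It is included because our error law changes with $n$.

\emph{Step 1: an expansion for triangular arrays.} Consider a regression with i.i.d.\ rows $(\xi_i,e_{ni})$. The regressor $\xi_i$ has a fixed law, and $\Sigma=E\xi_i\xi_i^T$ is finite and nonsingular. The error $e_{ni}$ is independent of $\xi_i$ and has a symmetric density $k_n$. Assume that
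\begin{equation}\label{eq:dens}
B:=\sup_n\|k_n\|_\infty<\infty,\qquad k_n(r_n)\to k_0>0\quad\text{whenever }r_n\to0 .
\end{equation}
For $e\ne0$ we have $|e-t|-|e|=-t\sgn e+R(e,t)$, where
\[
R(e,t)=2\int_0^t\{1(e\le r)-1(e\le0)\}\,dr,\qquad 0\le R(e,t)\le2|t|\,1(|e|\le|t|).
\]
Fix $\theta$ and put $t_i=\xi_i^T\theta/\sqrt n$. By dominated convergence,
\begin{align*}
E\sum_iR(e_{ni},t_i)&=E\Big[2(\xi_1^T\theta)^2\int_0^1(1-r)k_n(rt_1)\,dr\Big]\to k_0\,\theta^T\Sigma\theta,\\
\Var\sum_iR(e_{ni},t_i)&\le4E\big[(\xi_1^T\theta)^2\min\{1,2B|t_1|\}\big]\to0 .
\end{align*}
Hence the centered LAD criterion is $k_0\theta^T\Sigma\theta-\theta^TS_n+o_p(1)$ for each $\theta$, where $S_n=n^{-1/2}\sum_i\xi_i\sgn e_{ni}=O_p(1)$.

Suppose convex random functions agree at each point, up to $o_p(1)$, with a fixed positive definite quadratic form plus a tight linear term. Then their minimizers are within $o_p(1)$ of the minimizer of that quadratic (Hjort and Pollard, 1993, Basic Corollary). Therefore
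\begin{equation}\label{eq:bahadur}
\sqrt n(\check\beta-\beta)=(2k_0)^{-1}\Sigma^{-1}S_n+o_p(1).
\end{equation}

\emph{Step 2: the three regressions.} For the regression of $M$, take $\xi=(1,X)^T$ and $e=\eps_M$.

For the regression of $Y$ on $(1,M,X)$, reparametrize with $\xi=(1,X,\eps_M)^T$ and $e=\eps_Y$. The slopes become $(c_n,b_n)$, their estimates become $(\tilde c,\check b)$, and $\Sigma=\operatorname{diag}(1,1,\sigma_M^2)$.

For \eqref{eq:total}, divide by $1+b_n$. The error becomes $q_n\eps_M+(1-q_n)\eps_Y$, where $q_n=b_n/(1+b_n)\to q\in[0,1]$. Its density is bounded by $2\max\{\|f\|_\infty,\|g\|_\infty\}$. If $q<1$, then
\[
k_n(r_n)=\frac1{1-q_n}\,E\,g\Big(\frac{r_n-q_n\eps_M}{1-q_n}\Big)\to\frac1{1-q}\,E\,g\Big(\frac{q\eps_M}{1-q}\Big)>0 .
\]
This is dominated convergence, using continuity of $g$ almost everywhere if $q>0$ and at zero if $q=0$. If $q=1$, exchange the two errors. So \eqref{eq:dens} holds, and $(1+b_n)/(2k_0)\sim s(b_n)$.

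The same calculation shows that $s(b)$ is continuous, that $w\to1$ as $b\to0$, and that $u\to1$ as $b\to\infty$. The other limits of $u$ and $w$ follow from $u/w=bs_M/s_Y$. The function $\rho$ is the distribution function of the atomless variable $|\eps_Y|/|\eps_M|$. It lies in $(0,1)$ because both densities are positive near zero. This proves (i).

\emph{Step 3: the joint limit.} By \eqref{eq:bahadur}, the vector in (ii) equals
\[
n^{-1/2}\sum_iX_i\big(\sgn\eps_{Mi},\ \sgn\eps_{Yi},\ \sgn(b_n\eps_{Mi}+\eps_{Yi})\big)+o_p(1).
\]
By symmetry, the first two signs are independent of each other and of $(|\eps_M|,|\eps_Y|)$. Almost surely, the third sign equals the first when $b_n|\eps_M|>|\eps_Y|$, and equals the second otherwise. Its covariances with them are thus $\rho(b_n)$ and $1-\rho(b_n)$. Each coordinate of a summand is bounded by $|X_i|$, so Lindeberg's theorem gives the stated limit.

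The standard errors follow from Condition \ref{c:se} and the convergence $\hat\Sigma=n^{-1}\sum_i\xi_i\xi_i^T\to\Sigma$. For $\check d=\tilde c-a_n\check b$, take $\ell=(0,1,-a_n)^T$ and note that $\ell^T\hat\Sigma^{-1}\ell/\ell^T\Sigma^{-1}\ell\to1$ uniformly in $\ell\ne0$. This proves (ii).

For (iii), we have $a_n\to0$ and $\check d-d_n=\tilde c-c_n-a_n(\check b-b_n)$. The claim now follows from (ii) and the identity
\begin{equation}\label{eq:mean}
\frac{\sqrt n\,c_n}{s(b_n)}=u(b_n)\frac{\sqrt n\,a_n}{s_M}+w(b_n)\frac{\sqrt n\,d_n}{s_Y}.
\end{equation}

\emph{Step 4: the estimator \eqref{eq:sparsity}.} By passing to subsequences and rescaling, it suffices to work in the setting of Step 1. Let $F_n$ be the distribution function of $e_{ni}$, and let $\hat F_n$ be the empirical distribution function of the residuals. Half-spaces form a Vapnik--Chervonenkis class. Their empirical and true probabilities under the law of $(\xi_i,e_{ni})$ therefore differ by $O_p(n^{-1/2})$, uniformly over half-spaces and laws. Also, for fixed $\theta$,
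\[
|P(e_{n1}-\xi_1^T\theta\le t)-F_n(t)|\le B\,E|\xi_1^T\theta| .
\]
With \eqref{eq:bahadur}, these facts give $\|\hat F_n-F_n\|_\infty=O_p(n^{-1/2})=o_p(\delta_n)$. For fixed $r$ we have $F_n(r\delta_n)=1/2+k_0r\delta_n+o(\delta_n)$. So $\hat Q(1/2\pm\delta_n)=\pm\{1+o_p(1)\}\delta_n/k_0$, and $\hat s\to1/(2k_0)$ in probability. \qed

\subsection{Proof of Theorem \ref{thm:formula}}

Let $\Lambda'$ be the supremum in the theorem. Lemma \ref{lem:limit}(iii) gives $\liminf_n\sup P(\cE_n)\ge\Lambda'$.

For the reverse inequality, take any sequence of positive parameters. Put $x_n=\sqrt n\,a_n/s_M$ and $y_n=\sqrt n\,d_n/s_Y$, and let $m_n=u(b_n)x_n+w(b_n)y_n$ be the quantity in \eqref{eq:mean}. It suffices to consider subsequences on which $b_n,x_n,y_n,m_n$ all converge in $[0,\infty]$. If $m_n\to\infty$, then $T_c\to\infty$ in probability and $P(\cE_n)\to0$. Assume therefore that $m_n\to m<\infty$, so that $T_c\Rightarrow N(m,1)$.

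\emph{Case $b_n\to b\in(0,\infty)$.} The limits $x,y\ge0$ are finite. By Lemma \ref{lem:limit}(iii), $P(\cE_n)\to\Pi(\rho,u,w;x,y)$. This is at most $\Lambda'$, by continuity in $(x,y)$.

\emph{Case $b_n\to0$.} Now $Z_3=Z_2$ and $w(b_n)\to1$, so $T_c=\sqrt n\,\tilde c/s_Y+o_p(1)$. On $\cE_n$ we have $\check b>0$, and hence
\[
\tilde c\ge\check d>z\se(\check d)\ge z\,s_Y\{1+o_p(1)\}/\sqrt n .
\]
So $\cE_n$ forces $z-o_p(1)\le T_c\le z$. The limit law of $T_c$ is continuous, so $P(\cE_n)\to0$.

\emph{Case $b_n\to\infty$.} Now $Z_3=Z_1$ and $u(b_n)\to1$. Hence $x_n\to x\le m$ and $T_c-T_a=m-x+o_p(1)$. Again $\cE_n$ forces $z-o_p(1)\le T_c\le z$, and $P(\cE_n)\to0$.

Finally, $\Lambda'>0$ because $(A,D,C)$ is a nonsingular normal vector when $0<\rho<1$. Also $\Pi\le P(|C|\le z)\le1-\alpha$. \qed

\subsection{Proofs of Lemmas \ref{lem:mono} and \ref{lem:geom}}

For Lemma \ref{lem:mono}, let $u\le u'$ and $w\le w'$. Replace $(u',w',x,y)$ in \eqref{eq:ADC} by $(u,w,xu'/u,yw'/w)$. This leaves $C$ unchanged and does not decrease $A$ or $D$. So it does not decrease $\Pi$.

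For Lemma \ref{lem:geom}, put $U=b\eps_M$ and $V=\eps_Y$. Since $h_b(0)=\int f_U\,g$,
\[
u=\frac{Ef_U(V)}{f_U(0)},\qquad w=\frac{Eg(U)}{g(0)},\qquad\rho=P(|U|>|V|).
\]
Exchanging $U$ and $V$ exchanges $(u,\rho)$ with $(w,1-\rho)$. It therefore suffices to prove the inequalities for $u$.

(i) Unimodality gives $f_U\le f_U(0)$, so $u\le1$. For fixed $U$, both $u$ and $\rho$ are linear in the law of $V$. By Khinchine's representation, a symmetric unimodal density is a mixture of uniform densities on intervals $[-L,L]$. So we may take $V$ uniform on $[-L,L]$. Put $\ell=1/\{2f_U(0)\}$. Then $P(|U|\le t)\le\min\{1,t/\ell\}$, and
\[
u=\frac\ell L\,P(|U|\le L)\le\frac{\min\{\ell,L\}}L,\qquad
\rho\ge\frac1L\int_0^L(1-t/\ell)_+\,dt\ge\frac{\min\{\ell,L\}}{2L}.
\]
Hence $u\le2\rho$. If $U$ is also uniform and $\ell\le L$, then $(\rho,u,w)=(\ell/(2L),\ell/L,1)$, which gives both equalities. The case $\ell\ge L$ is symmetric.

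(ii) We use the classical hazard rate bound for log-concave laws. Log-concavity gives $f_U(0)f_U(t+r)\le f_U(t)f_U(r)$ for $t,r\ge0$. Integration over $r>0$ yields
\begin{equation}\label{eq:hazard}
P(|U|>t)\le f_U(t)/f_U(0).
\end{equation}
Putting $t=|V|$ and taking expectations gives $\rho\le u$. For a Laplace law, \eqref{eq:hazard} is an equality.

Conversely, suppose that $u=\rho$ and $w=1-\rho$. The two supports are symmetric intervals, so we may assume that the support of $V$ lies in that of $U$. The equality $w=1-\rho$ then forces $P(|V|>t)=g(t)/g(0)$ for almost every $t$ in the support of $|V|$. Solving this differential equation gives $P(|V|>t)=e^{-2g(0)t}$ there. This function never vanishes, so the support is unbounded and $V$ is Laplace. The equality $u=\rho$ now forces equality in \eqref{eq:hazard} for almost every $t>0$, so $U$ is Laplace too. \qed

\subsection{Proof of Theorem \ref{thm:onlyLS}}

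By the central limit theorem, $(T_a,T_d,T_c)$ has a normal limit whose covariance matrix is that of the three scores. If this matrix is nonsingular, then $\lim P(\cE_n)>0$. We show that singularity makes all three scores affine.

The first two scores are independent with unit variance, and the error densities are positive. Singularity thus gives constants $\lambda_1,\lambda_2$ with
\begin{equation}\label{eq:pexider}
\psi_3(bs+t)=\lambda_1\psi_1(s)+\lambda_2\psi_2(t)\qquad\text{for Lebesgue almost every }(s,t).
\end{equation}
This is Pexider's equation, which we solve in the usual way. Fix $r$, and subtract \eqref{eq:pexider} at $(s,t)$ from \eqref{eq:pexider} at $(s,t+r)$. The resulting right side does not involve $s$. By Fubini's theorem, $\psi_3(\cdot+r)-\psi_3(\cdot)$ is therefore almost everywhere equal to a constant $L(r)$.

The function $L$ is additive. It is continuous at zero, because translation is continuous in measure on bounded intervals. So $L(r)=\lambda r$. The function $\psi_3(t)-\lambda t$ is then invariant, almost everywhere, under each translation. By Fubini's theorem it is almost everywhere constant. We have $\lambda\ne0$ because the third score has variance one.

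Now \eqref{eq:pexider} shows that $\lambda_1\psi_1(s)-\lambda bs$ and $\lambda_2\psi_2(t)-\lambda t$ are almost everywhere constant. Hence $\lambda_1\lambda_2\ne0$, and $\psi_1$ and $\psi_2$ are affine. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

For every pair $(f,g)$, the function $\rho(b)$ takes all values in $(0,1)$. Compare $(f,g)$ with the uniform pair at the same value of $\rho$. Lemma \ref{lem:geom}(i), Lemma \ref{lem:mono} and Theorem \ref{thm:formula} then give $\Lambda_\alpha(f,g)\ge\Lambda_\alpha^{\rm unif}$.

For the rates, symmetry allows us to assume $\rho\le1/2$. Uniform errors have $(u,w)=(2\rho,1)$. By rotational invariance, normal errors have $(u,w)=(\sin(\pi\rho/2),\cos(\pi\rho/2))$. In both cases $u\ge\rho$, $w\ge1-\rho$, and
\[
u+w-1=\gamma(\rho)\rho,\qquad \tfrac34\le\gamma(\rho)\le2,\qquad\gamma(\rho)\to\gamma_0\quad(\rho\to0).
\]
Here $\gamma_0=2$ for uniform errors and $\gamma_0=\pi/2$ for normal errors. We show that $\Lambda_\alpha\sim2K/(\gamma_0z)$ as $z\to\infty$.

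Write $\rho Z_1+\tau W=-\sigma N$, where $\sigma^2=2\rho-\rho^2$. Then $N$ is standard normal and independent of $Z_2$. Let $H(t)=E(N-t)_+=\phi(t)-t\bPhi(t)$, so that $K=\phi(0)\max_{t>0}tH(t)$.

\emph{Upper bound.} If $\min\{x,y\}<z-\sqrt z$, then $\Pi\le\bPhi(\sqrt z)=o(1/z)$. So assume $x,y\ge z-\sqrt z$. If $u+w\ge1+3/\sqrt z$, then $ux+wy-z\ge2\sqrt z-3$, and again $\Pi=o(1/z)$.

In the remaining case $\rho\le4/\sqrt z$. Both coefficients in $\Delta$ are nonnegative, so $\Delta\ge\gamma(\rho)\rho(z-\sqrt z)$. By \eqref{eq:decomp},
\[
C-z\ge(1-\rho)(D-z)+\theta-\sigma N,\qquad
\theta=\gamma(\rho)\rho(z-\sqrt z)-\rho\sqrt z .
\]
Uniformly in this case, $\theta=\gamma_0\rho z\{1+o(1)\}$. The event defining $\Pi$ requires $0<(1-\rho)(D-z)\le\sigma N-\theta$. The variable $D$ is independent of $N$ and has density at most $\phi(0)$. Hence
\[
\Pi\le\frac{\phi(0)\,\sigma H(\theta/\sigma)}{1-\rho}\le\frac{K\sigma^2}{(1-\rho)\theta}=\frac{2K}{\gamma_0z}\{1+o(1)\}.
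\]

\emph{Lower bound.} Let $t_*>0$ maximize $tH(t)$. Choose $\rho=2t_*^2/(\gamma_0z)^2$, $x=z+\sqrt z$ and $y=z$. Then
\[
C-z=(1-\rho)Z_2+\theta'-\sigma N,\qquad\theta'=(u+w-1)z+u\sqrt z\sim\gamma_0\rho z .
\]
We have $\sigma\sim2t_*/(\gamma_0z)$ and $\theta'/\sigma\to t_*$. Conditioning on $N$ and using dominated convergence gives
\[
P(D>z,\ C\le z)=P\{0<(1-\rho)Z_2\le\sigma N-\theta'\}\sim\phi(0)\,\sigma H(t_*)\sim\frac{2K}{\gamma_0z}.
\]
The further requirements $A>z$ and $C\ge-z$ remove at most $\bPhi(\sqrt z)+\bPhi(2z)=o(1/z)$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Lemma \ref{lem:geom}(ii), Lemma \ref{lem:mono} and Theorem \ref{thm:formula} give
\[
\Lambda_\alpha(f,g)\le\sup_{0<\rho<1}\Pi^*(\rho,\rho,1-\rho)=\Lambda_\alpha^{\rm Lap}.
\]
It remains to bound this supremum. Now $\Delta=0$. With $A'=A-z$ and $D'=D-z$, identity \eqref{eq:decomp} gives
\begin{equation}\label{eq:onesided}
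\Pi\le P\{A'>0,\ D'>0,\ \rho A'+(1-\rho)D'+\tau W\le0\}.
\end{equation}

\emph{Step 1: Steiner symmetrization.} Put $\ell=\{\rho^2+(1-\rho)^2\}^{1/2}$ and $\nu=\ell/\tau\ge1$. Let $S=\{\rho A'+(1-\rho)D'\}/\ell$ and $m=ES$. The variable $S$ and the coordinate orthogonal to it are independent normal variables with unit variance.

For $s>0$, the line $S=s$ meets the positive quadrant in a segment of length $s\ell^2/\{\rho(1-\rho)\}=2\nu^2s$. Among intervals of a given length, a centered one has the largest normal probability. So the right side of \eqref{eq:onesided} is at most
\[
\int_0^\infty\phi(s-m)\{2\Phi(\nu^2s)-1\}\bPhi(\nu s)\,ds=G(\nu,\nu m),
\]
where a change of variables gives
\[
G(\nu,\mu)=\iint_{|t|<r}\bPhi(r)\,\phi\Big(\frac{r-\mu}\nu\Big)\phi(\nu t)\,dr\,dt .
\]
Note that $\max_\mu G(1,\mu)=\lambda_*$.

\emph{Step 2: $G$ is maximized at $\nu=1$.} The function $G$ is positive and smooth. It is at most $\nu^{-1}\phi(0)\int_0^\infty\bPhi$, and it tends to zero as $|\mu|\to\infty$ with $\nu$ bounded. It therefore attains its maximum on $[1,\infty)\times\mathbb R$.

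Suppose that a maximizer has $\nu>1$. Regard $(r,t)$ as a random vector whose density is the normalized integrand. The equation $\partial_\mu G=0$ gives $Er=\mu$, and symmetry gives $Et=0$. Put
\[
S_1=(r/\nu+\nu t)/\sqrt2,\qquad S_2=(r/\nu-\nu t)/\sqrt2 .
\]
Then
\begin{equation}\label{eq:critical}
0=\frac{\nu\,\partial_\nu G}{G}=\Var(r/\nu)-\Var(\nu t)=2\Cov(S_1,S_2).
\end{equation}
With $m'=\mu/(\sqrt2\,\nu)$, the density $p(s_1,s_2)$ of $(S_1,S_2)$ is proportional to
\begin{multline*}
\phi(s_1-m')\,\phi(s_2-m')\ \bPhi\Big(\frac{\nu(s_1+s_2)}{\sqrt2}\Big)\\
\times1\{(\nu^2-1)s_1+(\nu^2+1)s_2>0\}\ 1\{(\nu^2+1)s_1+(\nu^2-1)s_2>0\}.
\end{multline*}
Each of the last three factors is a log-concave function of a linear form with nonnegative coefficients. Let $s_1>s_1'$ and $s_2>s_2'$. The values of such a form at $(s_1,s_2')$ and $(s_1',s_2)$ lie between its values at $(s_1',s_2')$ and $(s_1,s_2)$, and the two pairs have the same sum. Hence
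\[
\Gamma:=p(s_1,s_2)p(s_1',s_2')-p(s_1,s_2')p(s_1',s_2)\le0 .
\]
This is negative likelihood ratio dependence in the sense of Lehmann (1966). The inequality is strict when all four coordinates are positive, because $\bPhi$ is strictly log-concave. Writing the covariance in terms of two independent copies gives
\[
\Cov(S_1,S_2)=\int_{s_1>s_1',\ s_2>s_2'}(s_1-s_1')(s_2-s_2')\,\Gamma\ ds_1\,ds_1'\,ds_2\,ds_2'<0 .
\]
This contradicts \eqref{eq:critical}. So $G\le\lambda_*$, and $\Lambda_\alpha^{\rm Lap}\le\lambda_*$.

\emph{Step 3: sharpness.} Let $m_*$ maximize $G(1,\cdot)$. As above, $m_*=Er>0$. Take $\rho=1/2$ and $x=y=z+m_*/\sqrt2$. Then $\nu=1$ and the segments in Step 1 are centered, so the right side of \eqref{eq:onesided} equals $\lambda_*$. The only requirement dropped in \eqref{eq:onesided} is $C\ge-z$. When $A',D'>0$, it can fail only if $W<-2\sqrt2\,z$. Thus $\Pi\ge\lambda_*-\bPhi(2\sqrt2\,z)$. \qed

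\subsection{Proof of Theorem \ref{thm:dichotomy}}

(i) Take $b$ with $k=u+w<1$. Put $x=y=2z/(1+k)$ and $t=z(1-k)/(1+k)$. Then $EA=ED=z+t$ and $EC=z-t\ge0$. Each of the four events $A\le z$, $D\le z$, $C>z$ and $C<-z$ has probability at most $\bPhi(t)$. Letting $k\to\kappa$ proves the lower bound.

For the upper bound, take any $b,x,y$. If $\min\{x,y\}\le(1+\zeta)z$, then $\Pi\le\Phi(\zeta z)$. Otherwise $EC\ge\kappa(1+\zeta)z=(1-\zeta)z$, and $\Pi\le P(C\le z)\le\Phi(\zeta z)$. The rate follows from $\log\bPhi(t)\sim-t^2/2$.

(ii) By symmetry assume $x\le y$. Then $ux+wy\ge x$. The normal variables $Z_1$ and $Z_3$ have nonnegative correlation, so
\[
\Pi\le P(Z_1>z-x,\ Z_3\le z-x)\le\bPhi(z-x)\Phi(z-x)\le1/4 .
\]

(iii) Suppose that $\Pi$ stays bounded away from zero along a sequence of $(z,b,x,y)$ with $z\to\infty$. Then for some constant $R>0$,
\[
x\ge z-R,\qquad y\ge z-R,\qquad ux+wy\le z+R .
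\]
So $(u+w)(z-R)\le z+R$, and $u+w\to1$. By continuity and the hypothesis, a subsequence has $b\to0$ or $b\to\infty$.

Suppose $b\to0$; the other case follows by exchanging $A$ and $D$. Then $\rho\to0$, $u\to0$ and $w\to1$. Since $u+w\ge1$,
\[
R\ge ux+wy-z\ge-uR+w(y-z).
\]
Hence $y-z$ is bounded and $ux+wy\ge y-o(1)$. As $Z_3-Z_2\to0$ in probability, we get $C\ge D-o_p(1)$. The event defining $\Pi$ therefore forces $z<D\le z+o_p(1)$. The density of $D$ is at most $\phi(0)$, so $\Pi\to0$, a contradiction. The claim about log-concave pairs follows from Lemma \ref{lem:geom}(ii). \qed

\subsection{Proof of Theorem \ref{thm:any}}

Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density. For $0<\eta\le1/2$, take
\[
f=g=(1-\eta)\phi+\eta\,\phi_\sigma,\qquad\sigma=\eta^{4/3}.
\]
Then $s_M=s_Y\le\eta^{1/3}/\{2\phi(0)\}$, which tends to zero with $\eta$.

\emph{Step 1: the sum of the errors has bounded Fisher information.} At $b=1$, the error in \eqref{eq:total} has density $h=k+\eta^2\phi_\omega$, where $\omega=\sqrt2\,\sigma\le1$ and
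\[
k=(1-\eta)^2\phi_{\sqrt2}+2\eta(1-\eta)\phi_{\sqrt{1+\sigma^2}}\ \ge\ \tfrac14\phi_{\sqrt2}.
\]
The weights in $k$ sum to at most one, and both variances are at least one. The Cauchy--Schwarz inequality therefore gives $\int k'^2/k\le1$. Consequently
\[
\int\frac{h'^2}h\le2\int\frac{k'^2}k+2\eta^4\int\frac{(\phi_\omega')^2}{k}
\le2+\frac{8\eta^4}{\omega^3}\int\frac{t^2\phi(t)^2}{\phi_{\sqrt2}(t)}\,dt=:I .
\]
The last integral is finite, and $\eta^4/\omega^3=2^{-3/2}$. So $I$ does not depend on $\eta$.

\emph{Step 2: the paths are detected.} Choose $x>0$ with $\Phi(x-z)^2\ge1-\delta/2$. Then choose $\eta$ so small that $r=xs_M$ satisfies $r\sqrt I\le\delta/2$. At $b=1$ and $a=d=r/\sqrt n$, Lemma \ref{lem:limit}(iii) gives
\[
P(T_a>z,\ T_b>z,\ T_d>z)\to\Phi(x-z)^2\ge1-\delta/2 .
\]

\emph{Step 3: the total effect is not detected.} We use Le Cam's two-point argument. For every shift $\theta$, the Cauchy--Schwarz inequality gives
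\[
\int\big\{\sqrt{h(t-\theta)}-\sqrt{h(t)}\big\}^2dt\le\theta^2\int\big\{(\sqrt h)'\big\}^2\le\theta^2I/4 .
\]
At our parameter $c=2r/\sqrt n$. Apply the bound with $\theta=cX$ and average over $X$. The squared Hellinger distance between the laws of $(X,Y)$ at our parameter and at $(0,1,0)$ is then at most $c^2I/4=r^2I/n$.

Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. The two laws of $(X_i,Y_i)_{i\le n}$ are thus within $r\sqrt I\le\delta/2$ in total variation. Hence the test rejects at our parameter with probability at most $\alpha+\delta/2+o(1)$. Subtracting this from the probability in Step 2 proves the inequality.

For the last claim, apply the inequality to the LAD-$Z$ test of $c$ that uses the true $s(1)$. By Lemma \ref{lem:limit}(iii), this test has limiting level $\alpha$ at $(0,1,0)$. By Theorem \ref{thm:formula}, $\Lambda_\alpha$ does not depend on the choice of consistent standard errors and never exceeds $1-\alpha$. \qed

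\section*{References}
\small
\begin{list}{}{\leftmargin=1.7pc\itemindent=-1.7pc\itemsep=1pt}
\item Alfons, A., Ate\c{s}, N. Y. and Groenen, P. J. F. (2022). Robust mediation analysis: The R package robmed. arXiv:2202.12063.
\item Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. \emph{Studia Math.} {\bf 88}, 69--84.
\item Ball, K., Nayar, P. and Tkocz, T. (2015). A reverse entropy power inequality for log-concave random vectors. arXiv:1509.05926.
\item Baron, R. M. and Kenny, D. A. (1986). The moderator--mediator variable distinction in social psychological research. \emph{J. Pers. Soc. Psychol.} {\bf 51}, 1173--1182.
\item Busemann, H. (1949). A theorem on convex bodies of the Brunn--Minkowski type. \emph{Proc. Natl. Acad. Sci. USA} {\bf 35}, 27--31.
\item Han, T., Zhang, L., Zhao, X. and Deng, K. (2023). Total-effect test may erroneously reject so-called ``full'' or ``complete'' mediation. arXiv:2309.08910.
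\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report, University of Oslo; arXiv:1107.3806.
\item Jiang, Y., Zhao, X., Zhu, L., Liu, J. S. and Deng, K. (2021). Total-effect test is superfluous for establishing complementary mediation. \emph{Statist. Sinica} {\bf 31}, 1961--1983.
\item Kenny, D. A. and Judd, C. M. (2014). Power anomalies in testing mediation. \emph{Psychol. Sci.} {\bf 25}, 334--339.
\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} {\bf 26}, 755--770.
\item Lehmann, E. L. (1966). Some concepts of dependence. \emph{Ann. Math. Statist.} {\bf 37}, 1137--1153.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} {\bf 7}, 186--199.
\item Siddiqui, M. M. (1960). Distribution of quantiles in samples from a bivariate population. \emph{J. Res. Nat. Bur. Standards} {\bf 64B}, 145--150.
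\item Tukey, J. W. (1960). A survey of sampling from contaminated distributions. In \emph{Contributions to Probability and Statistics}, 448--485. Stanford University Press.
\item Wang, W. and Yu, P. (2023). Nonequivalence of two least-absolute-deviation estimators for mediation effects. \emph{TEST} {\bf 32}, 370--387.
\item Yuan, Y. and MacKinnon, D. P. (2014). Robust mediation analysis based on median regression. \emph{Psychol. Methods} {\bf 19}, 1--20.
\item Zhao, X., Lynch, J. G. and Chen, Q. (2010). Reconsidering Baron and Kenny: Myths and truths about mediation analysis. \emph{J. Consum. Res.} {\bf 37}, 197--206.
\end{list}

\end{document}
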